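\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\PMG}{P_{\mathrm{MG}}}
\newcommand{\PNR}{P_{\mathrm{NR}}}
\newcommand{\PR}{P_{\mathrm{R}}}
\newcommand{\QMG}{Q_{\mathrm{MG}}}
\newcommand{\QNR}{Q_{\mathrm{NR}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oG}{\overline{\mathcal{G}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\textbf{Sharp efficiency bounds for a non-reversible sampler for Bayesian mixture models}}
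\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ascolani, Manildo and Zanella proposed a lifted sampler for the allocation variables of a mixture with $K$ components and $n$ observations. They proved that, at equal cost, its asymptotic variance exceeds that of the marginal Gibbs sampler by at most a factor of four. We strengthen this comparison to two-sided variational bounds, which quantify the gain from lifting and coincide when $K=2$. The optimal worst-case factor is $4(K-1)/K$. Under the prior, for every $K$ and all Dirichlet parameters, we prove that the asymptotic variance of every standardized test function is $O(n)$. This order is attained, and Gibbs sampling gives order $n^2$. We also find the speed of the lifted sampler on a posterior with data. For an overfitted Gaussian location mixture in dimension $d$, with one true component and Dirichlet parameters above $d/2$, the number of iterations needed to estimate all bounded functions is of order $n^{7/4}/\log n$ if $d=1$ and $n^{7/4}$ if $d\ge2$. The Gibbs sampler needs at least order $n^2$.
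\end{abstract}

\noindent\textbf{Key words:} MCMC, lifted Markov chains, asymptotic variance, overfitted mixtures, divergence equation

\section{Introduction}

\subsection{Bayesian finite mixture models}
Fix $K\ge 2$, write $[K]=\{1,\dots,K\}$ and consider the model
\begin{equation}\label{eq:model}
Y_i\mid c,\theta,w\sim f_{\theta_{c_i}},\qquad c_i\mid w\sim \mathrm{Cat}(w),\qquad w\sim\Dir(\alpha),\qquad \theta_k\sim p_0,
\end{equation}
with independent draws over $i\in[n]$ and $k\in[K]$. The weights $w$ lie in the simplex $\Delta_{K-1}$. The aim is to sample from the posterior $\pi$ of the allocations $c\in[K]^n$. We write $n_k(c)$ for the size of cluster $k$ and $x_k(c)=n_k(c)/n$ for its frequency. The vector $c$ without its $i$-th entry is $c_{-i}$, and $(c_{-i},k)$ has that entry set to $k$.

\subsection{The marginal Gibbs sampler and its lifted alternative}
The marginal Gibbs kernel $\PMG$ picks $i$ uniformly and redraws $c_i$ from $\pi(\cdot\mid c_{-i})$. \citet{AMZ} introduced two kernels that act on pairs of clusters. Both pick $e=(k,l)$ in $\cK=\{(k,l)\in[K]^2:k<l\}$ with probability
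\[
p_c(e)=\frac{n_k(c)+n_l(c)}{(K-1)n}.
\]
A move from $k$ to $l$ is attempted by drawing $i$ uniformly from cluster $k$ and setting $c_i=l$ with probability $\min\{1,r\}$, where
\begin{equation}\label{eq:r}
r=\frac{n_k(c)}{n_l(c)+1}\,\frac{\pi(c_i=l\mid c_{-i})}{\pi(c_i=k\mid c_{-i})}.
\end{equation}
Moves from $l$ to $k$ are defined symmetrically. An attempt from an empty cluster counts as a rejection.

The reversible kernel $\PR$ chooses the direction with a fair coin. The lifted kernel $\bar P$ carries velocities $v\in\{-1,+1\}^{\cK}$. It attempts $k\to l$ if $v_e=+1$ and $l\to k$ otherwise, and it flips $v_e$ upon rejection. The non-reversible sampler is $\PNR=F\bar PF$, where $F$ redraws $v$ uniformly with probability $\xi/n$. Its invariant law is the product of $\pi$ and the uniform law on velocities.

One step of $\PMG$ evaluates $K$ predictive densities, and one step of $\PNR$ evaluates two. Costs are matched by the lazy kernels $\QMG=K^{-1}\PMG+(1-K^{-1})I$ and $\QNR=(\PNR+I)/2$. Let $\Var(g,P)$ be the asymptotic variance of the ergodic averages of $g$ under $P$. Theorem 1 of \citet{AMZ} gives, for every $\pi$ and every $g:[K]^n\to\R$,
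\begin{equation}\label{eq:AMZ}
\Var(g,\QNR)\le 4\,\Var(g,\QMG)+3\,\Var_\pi(g).
\end{equation}
Its proof passes through $\PR$, so it cannot detect any benefit of lifting. The evidence for a benefit in that paper consists of simulations and of scaling limits under the prior. The limit for $\PNR$ is stopped before the boundary of the simplex, and it suggests a time scale $n$ in place of $n^2$. Our purpose is to sharpen \eqref{eq:AMZ} so that it captures the gain, and then to compute the gain with and without data.

\subsection{Related literature}
\textbf{Asymptotic variance of lifted chains.} Lifting goes back to \citet{DHN}. General orderings are due to \citet{AL}, and \citet{GM} bound the loss relative to Metropolis--Hastings by a factor of two. Variational descriptions of non-reversible asymptotic variances through the symmetric and antisymmetric parts of the dynamics are well established \citep{KLO,DLP,HM}. Theorem \ref{thm:main} below is an explicit result of this type for $\PNR$. The idea of bounding a resolvent from both sides by truncating an expansion in degree is borrowed from \citet{LQSY}.

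\textbf{Quantitative speed-ups.} Testing a kinetic equation against the solution of a divergence equation is a known device in hypocoercivity \citep{CLW,Dietert}. \citet{EL} and \citet{Dubail} prove accelerated relaxation for lifted random walks and persistent Metropolis chains, among other processes. Their examples do not include mixture allocations. \citet{BGZ} construct different non-reversible dynamics on discrete spaces, derive scaling limits and test them numerically on mixtures. They also point out that flipping at each rejection can make a lifted chain diffusive. Theorem \ref{thm:overfit} measures this effect for $\PNR$.

\textbf{Mixture models.} Under the prior, the spectral gap of $\PMG$ has order $n^{-2}$ \citep{KZ}. The $n^{-1/4}$ scale of redundant components is due to \citet{Chen}, and the role of the threshold $\alpha_k=d/2$ to \citet{RM}. We prove the posterior estimates that we need.

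\subsection{Structure of the paper}
Section \ref{sec:main} contains the comparison for general targets. Sections \ref{sec:prior} and \ref{sec:overfit} treat the prior case and the overfitted posterior. Appendix \ref{app:general} collects general facts about the lifted kernel, and Appendix \ref{app:proofs} proves the theorems.

\section{Asymptotic variance comparison results}\label{sec:main}

Let $0<\xi<n$. Let $\pi$ be a distribution on $[K]^n$ whose support is connected under changes of a single label, so that all the kernels above are irreducible. Expectations, inner products and norms refer to the invariant law. With $g_0=g-\pi(g)$, set
\[
V(g,P)=\tfrac12\{\Var(g,P)+\Var_\pi(g)\}=\langle g_0,(I-P)^{-1}g_0\rangle .
\]
For a nonnegative quadratic form $\mathcal A$ put $\mathcal A^*(g)=\sup_f\{2\Cov_\pi(g,f)-\mathcal A(f)\}$. If $P$ is reversible with Dirichlet form $\mathcal A$, then $V(g,P)=\mathcal A^*(g)$.

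\subsection{The gain from lifting}
For $e=(k,l)$, let $E_e$ be the set of \emph{edges} $(c,c')=((c_{-i},k),(c_{-i},l))$ in the support of $\pi$. On an edge we write $m_j=n_j(c_{-i})$, $\nabla f=f(c')-f(c)$, $\bar f=\{f(c)+f(c')\}/2$ and
\begin{equation}\label{eq:J}
J=2\pi(c)\PR(c,c')=\frac{m_k+m_l+1}{(K-1)n}\min\Big\{\frac{\pi(c)}{m_k+1},\frac{\pi(c')}{m_l+1}\Big\}.
\end{equation}
Define
\[
\cE_e(f,h)=\frac12\sum_{E_e}J\,\nabla f\,\nabla h,\qquad \cD_e(f,h)=\sum_{E_e}J\,\nabla f\;\bar h .
\]
Then $\cE=\sum_e\cE_e$ is the Dirichlet form of $\PR$, and we abbreviate $\cE(f)=\cE(f,f)$. Let $\rho_e(c)$ be the probability that $\PR$, started at $c$, picks $e$ and rejects. Let $\varrho=(1-\xi/n)^{-2}-1\ge2\xi/n$.

For a family $\phi=(\phi_e)_{e\in\cK}$ of functions of $c$, set $\cD(f,\phi)=\sum_e\cD_e(f,\phi_e)$ and
\[
\cN_0(\phi)=\sum_e\big\{\cE(\phi_e)+\E[(2\rho_e+\varrho)\phi_e^2]\big\},\qquad
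\cN(\phi)=\cN_0(\phi)+\one(K\ge3)\,\frac2\varrho\sum_e\cE(\phi_e).
\]
The gain from lifting is described by the two quadratic forms
\[
\cG(f)=\sup_{\phi\ne0}\frac{\cD(f,\phi)^2}{\cN(\phi)}\quad\le\quad \oG(f)=\sup_{\phi\neq0}\frac{\cD(f,\phi)^2}{\cN_0(\phi)} .
\]

\begin{theorem}\label{thm:main}
For every such $\pi$ and every $g:[K]^n\to\R$ the following hold.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:main}
(\cE+\oG)^*(g)\le V(g,\PNR)\le(\cE+\cG)^*(g),
\end{equation}
with equality throughout if $K=2$.
\item[(b)] Let $\Lambda=\max_{c,e}2\{p_c(e)-\rho_e(c)\}/\{2\rho_e(c)+\varrho\}\le n/\xi$. Then
\[
\frac{V(g,\PR)}{1+\Lambda}\le V(g,\PNR)\le V(g,\PR)\le 2(K-1)V(g,\PMG).
\]
In particular,
\begin{equation}\label{eq:const}
\Var(g,\QNR)\le\frac{4(K-1)}K\,\Var(g,\QMG)+\Big(3-\frac4K\Big)\Var_\pi(g).
\end{equation}
\end{itemize}
Moreover, for each $K$ and $\xi$, no inequality of the form \eqref{eq:const} with a smaller first coefficient holds for all $n$, $\pi$ and $g$, whatever the second coefficient.
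\end{theorem}

\begin{remark}
Inequality \eqref{eq:AMZ} follows from the upper bound in \eqref{eq:main} by discarding $\cG$. The constant in \eqref{eq:const} can already be read from the proof in \citet{AMZ}; its optimality for the lifted chain is new. The main improvement is the term $\cG$. As the next two sections show, it can exceed $\cE$ by a power of $n$.
\end{remark}

\section{The prior case}\label{sec:prior}

Suppose that $f_\theta$ does not depend on $\theta$. Then $\pi$ is the prior law of $c$ in \eqref{eq:model}, and
\begin{equation}\label{eq:prior}
\pi(c_i=k\mid c_{-i})=\frac{\alpha_k+n_k(c_{-i})}{|\alpha|+n-1},\qquad |\alpha|=\sum_k\alpha_k .
\end{equation}

\begin{theorem}\label{thm:prior}
Fix $K\ge2$, $\alpha\in(0,\infty)^K$ and $\xi>0$, and let $\pi$ be the prior. There is $C=C(K,\alpha,\xi)$ such that
\[
\Var(g,\PNR)\le C\,n\,\Var_\pi(g)\qquad\text{for all } n\ge2\xi \text{ and all } g:[K]^n\to\R .
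\]
If $g=G(x(c))$ for a fixed non-constant Lipschitz function $G$ on $\Delta_{K-1}$, then $\Var(g,\PNR)$ has exact order $n$ and $\Var(g,\PMG)$ has order at least $n^2$. Hence
\[
\Var(g,\QNR)=O(1/n)\,\Var(g,\QMG).
\]
\end{theorem}

For these functions the factor four in \eqref{eq:AMZ} is thus replaced by $O(1/n)$. The first bound concerns the unstopped chain and does not require $g$ to be symmetric in the observations. It includes $\alpha_k<1$, where the Dirichlet density is unbounded at the boundary and is not log-concave. By Theorem \ref{thm:main}(b), for fixed $\xi$ no target allows a gain over $\PR$ of larger order than $n$.

\section{The overfitted case}\label{sec:overfit}

Now let
\begin{equation}\label{eq:gauss}
f_\theta=N(\theta,I_d),\qquad p_0=N(\mu_0,\sigma_0^2I_d),\qquad Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}N(\theta^*,I_d).
\end{equation}
The case $K=2$, $d=1$, $\alpha=(1,1)$ is simulated in \citet[Section 5.2]{AMZ}. Given the data, we measure the error of a stationary run of length $T$ by
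\[
\MSE_T(g,P)=\E\Big[\Big(\frac1T\sum_{t=1}^Tg(c^{(t)})-\pi(g)\Big)^2\Big].
\]
Set $\ell_n=\log n$ if $d=1$ and $\ell_n=1$ if $d\ge2$, and let
\[
\tau_n=n^{7/4}/\ell_n .
\]

\begin{theorem}\label{thm:overfit}
Fix $K\ge2$, $d\ge1$, $\xi>0$ and $\alpha$ with $\min_k\alpha_k>d/2$. Let $\pi$ be the posterior under \eqref{eq:model} and \eqref{eq:gauss}. The following hold in probability with respect to the data.
\begin{itemize}
\item[(a)] If $T_n/\tau_n\to\infty$, then $\sup_{|g|\le1}\MSE_{T_n}(g,\PNR)\to0$.
\item[(b)] If $T_n/\tau_n\to0$, then $\MSE_{T_n}(x_1,\PNR)/\Var_\pi(x_1)\to1$. Also, $1/\Var_\pi(x_1)$ and $\tau_n/V(x_1,\PNR)$ are $O_P(1)$.
\item[(c)] If $T_n/n^2\to0$, then $\MSE_{T_n}(x_1,\PMG)/\Var_\pi(x_1)\to1$.
\end{itemize}
\end{theorem}

For $\tau_n\ll T_n\ll n^2$, the lifted sampler therefore estimates every bounded function consistently, while a whole Gibbs run is worth one posterior draw of $x_1$. Part (b) shows that the linear time scale of the prior case does not extend to this posterior.

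\begin{remark}
Here is an informal explanation of the rate. Two cluster means differ by $n^{-1/4}s$, with $s$ of order one, so a velocity flips after about $n^{1/4}/|s|$ steps. The frequencies then diffuse faster than under $\PMG$ by a factor $n^{1/4}\,\E[1/|s|]$. This expectation is finite for $d\ge2$. For $d=1$ it diverges logarithmically, and refreshment cuts off the divergence.
\end{remark}

\section{Discussion}
Theorem \ref{thm:main} reduces upper bounds for $\PNR$ to the construction of a family $\phi$ that varies slowly and is small where rejections are likely. We carried this out for the prior and for one class of posteriors.

Our results concern ergodic averages in stationarity, and do not bound the mixing time from a fixed state. Theorem \ref{thm:overfit}(a) is a finite-horizon statement for bounded functions. We have not proved a matching upper bound on the asymptotic variance for that posterior, which would require control of regions with very small mass. The cases of several true components, of $\alpha_k\le d/2$, and of random partition models remain open.

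\appendix

\section{General results about the lifted kernel}\label{app:general}

The sum of $J$ over the edges of $E_e$ that contain $c$ equals $2\pi(c)\{p_c(e)-\rho_e(c)\}$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\cD_e(f,h)^2\le2\,\cE_e(f)\;\E\big[(p_c(e)-\rho_e)h^2\big].
\end{equation}
For $\lambda\ge0$ let $\varrho_\lambda=(1+\lambda)(1-\xi/n)^{-2}-1$. Define $\cN_\lambda$, $\cN_{0,\lambda}$, $\cG_\lambda$ and $\oG_\lambda$ as in Section \ref{sec:main}, with $\varrho_\lambda$ in place of $\varrho$.

\begin{lemma}\label{lem:res}
Let $g$ be a centred function of $c$ and let $\lambda\ge0$. Let $u$ be the centred solution of $(\lambda+I-\PNR)u=g$, and let $f$ be the average of $u$ over $v$. Then
\begin{align}
\lambda\|f\|^2+\cE(f)+\cG_\lambda(f)&\le\langle g,f\rangle,\label{eq:res1}\\
\langle g,h\rangle^2&\le\langle g,f\rangle\,\big\{\lambda\|h\|^2+\cE(h)+\oG_\lambda(h)\big\}\label{eq:res2}
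\end{align}
for every function $h$ of $c$.
\end{lemma}

\begin{proof}
We first compute the contribution of one pair $e$ to $\langle H,(I-\bar P)U\rangle$, for functions $H,U$ of $(c,v)$. Freeze the other velocities and write $H=H_0+v_eH_1$ and $U=U_0+v_eU_1$.

Accepted moves go from $c$ to $c'$ when $v_e=+1$ and from $c'$ to $c$ when $v_e=-1$. They contribute the average over $v_e$ of $\sum_{E_e}J(\frac12\nabla H\nabla U-v_e\bar H\nabla U)$, which is
\[
\cE_e(H_0,U_0)+\cE_e(H_1,U_1)-\cD_e(U_1,H_0)-\cD_e(U_0,H_1).
\]
The probability of flipping $v_e$ is $\rho_e(c)-v_e\sigma_e(c)$. Here $2\pi(c)\sigma_e(c)$ is the sum of $J$ over the edges starting at $c$ minus the sum over those ending at $c$. Thus $-2\E[\sigma_eX]=\sum_{E_e}J\nabla X$ for every function $X$ of $c$, and flips contribute
\[
2\E[\rho_eH_1U_1]-2\E[\sigma_eH_0U_1]=2\E[\rho_eH_1U_1]+\cD_e(U_1,H_0)+\cD_e(H_0,U_1).
\]
The terms $\cD_e(U_1,H_0)$ cancel in the total.

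Now take $U=Fu$ and expand $U=\sum_{S\subset\cK}U_S(c)\prod_{e\in S}v_e$, and likewise $H$. The operator $F$ multiplies the terms with $S\neq\emptyset$ by $1-\xi/n$, so $U_\emptyset=f$. For $S\ne\emptyset$ define the positive definite form
\[
\mathcal M_S(a,b)=\cE(a,b)+\E\Big[\Big(\varrho_\lambda+2\sum_{e\in S}\rho_e\Big)ab\Big].
\]
Pairing the equation for $u$ with $F^{-1}H$ and using the computation above gives
\begin{equation}\label{eq:weak}
\begin{aligned}
\langle g,H_\emptyset\rangle={}&\lambda\langle H_\emptyset,f\rangle+\cE(H_\emptyset,f)+\sum_{S\ne\emptyset}\mathcal M_S(H_S,U_S)\\
&+\sum_S\sum_{e\notin S}\big\{\cD_e(H_S,U_{S\cup\{e\}})-\cD_e(U_S,H_{S\cup\{e\}})\big\}.
\end{aligned}
\end{equation}
The choice $H=U$ yields
\begin{equation}\label{eq:energy}
\langle g,f\rangle=\lambda\|f\|^2+\cE(f)+W,\qquad W=\sum_{S\ne\emptyset}\mathcal M_S(U_S,U_S).
\end{equation}
The choice $H=\sum_ev_e\phi_e$ yields
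\[
\cD(f,\phi)=\sum_e\mathcal M_{\{e\}}(\phi_e,U_{\{e\}})+\sum_e\sum_{e'\ne e}\cD_{e'}(\phi_e,U_{\{e,e'\}}).
\]
The double sum is empty if $K=2$. Otherwise, by \eqref{eq:CS} and $p_c(e)+p_c(e')\le1$, its square is at most
\[
2\sum_e\cE(\phi_e)\sum_{|S|=2}\|U_S\|^2\le\frac2{\varrho_\lambda}\sum_e\cE(\phi_e)\sum_{|S|=2}\mathcal M_S(U_S,U_S).
\]
Cauchy--Schwarz now gives $\cD(f,\phi)^2\le\cN_\lambda(\phi)W$. So $\cG_\lambda(f)\le W$, and \eqref{eq:res1} follows from \eqref{eq:energy}.

Finally, $H=h$ in \eqref{eq:weak} gives $\langle g,h\rangle=\lambda\langle h,f\rangle+\cE(h,f)+\sum_e\cD_e(h,U_{\{e\}})$. The square of the last sum is at most $\oG_\lambda(h)W$. Then \eqref{eq:res2} follows from Cauchy--Schwarz and \eqref{eq:energy}.
\end{proof}

The first inequality of the next lemma is the Peskun comparison of \citet{AMZ}.

\begin{lemma}\label{lem:ES}
The Dirichlet form $\cE_{\rm MG}(f)=n^{-1}\sum_i\E[\Var(f\mid c_{-i})]$ of $\PMG$ satisfies $\cE_{\rm MG}\le2(K-1)\cE$. If the $c_i$ are conditionally independent given a random variable $X$, then
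\[
\E[\Var(f\mid X)]\le2(K-1)\,n\,\cE(f).
\]
\end{lemma}

\begin{proof}
On each edge, \eqref{eq:J} gives
\[
\pi(c)\PMG(c,c')=\frac{\pi(c)\pi(c')}{n\,\pi(c_{-i})}\le\frac{\min\{\pi(c),\pi(c')\}}n\le(K-1)J .
\]
This proves the first claim. By the Efron--Stein inequality and the law of total variance,
\[
\E[\Var(f\mid X)]\le\sum_i\E[\Var(f\mid c_{-i},X)]\le n\,\cE_{\rm MG}(f).\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

We write $\one_k$ for the $k$-th unit vector of $\R^K$. For $e=(k,l)$, $\partial_e=\partial_l-\partial_k$ is the derivative along $\one_l-\one_k$, which is tangent to the simplex.

\subsection{Proof of Theorem \ref{thm:main}}
Take $g$ centred and apply Lemma \ref{lem:res} with $\lambda=0$, so that $V(g,\PNR)=\langle g,f\rangle$. By \eqref{eq:res1}, this is at most $2\langle g,f\rangle-\cE(f)-\cG(f)$. By \eqref{eq:res2}, it is at least $2\langle g,h\rangle-\cE(h)-\oG(h)$ for every $h$. Since $\cG=\oG$ when $K=2$, part (a) follows.

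By \eqref{eq:CS} we have $0\le\cG\le\oG\le\Lambda\cE$. Together with (a) and Lemma \ref{lem:ES}, this gives the chain of inequalities in (b). Then \eqref{eq:const} follows from $V(g,\QNR)=2V(g,\PNR)$ and $V(g,\QMG)=KV(g,\PMG)$.

For optimality, let $\pi$ put mass $\epsilon\le1/2$ on $(1,1,\dots,1)$ and mass $1-\epsilon$ on $(2,1,\dots,1)$, and let $g$ be non-constant on these two states. There is a single edge, which belongs to $e=(1,2)$ and has $J=\epsilon/\{(K-1)n\}$. Hence
\[
V(g,\PMG)=n\Var_\pi(g),\qquad V(g,\PR)=2(K-1)(1-\epsilon)V(g,\PMG).
\]
At both states $p_c(e)-\rho_e(c)\le p_c(e)/(2n)$, and no other pair can move. So $\Lambda\le1/(2n-1)$, and (b) gives
\[
V(g,\QNR)\ge\Big(1-\frac1{2n}\Big)(1-\epsilon)\frac{4(K-1)}K\,V(g,\QMG).
\]
Since $\Var(g,\QMG)=(2Kn-1)\Var_\pi(g)$, the claim follows as $n\to\infty$ and $\epsilon\to0$.\qed

\subsection{Proof of Theorem \ref{thm:prior}}
In this subsection $\mu=\Dir(\alpha)$, and constants depend only on $K$, $\alpha$ and $\xi$. We first solve a divergence equation with Dirichlet weight.

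\begin{lemma}\label{lem:div}
Let $G\in L^2(\mu)$ have mean zero. There is a weakly differentiable field $b$ from the interior of $\Delta_{K-1}$ to $\R^K$, with $\sum_kb_k=0$, such that
\[
\int Gh\,d\mu=\int\sum_kb_k\,\partial_kh\,d\mu\qquad\text{for every polynomial }h .
\]
Moreover, with $Db$ the tangential derivative of $b$, the function $\Gamma=|Db|+\sum_k|b_k|/w_k$ satisfies $\|\Gamma\|_{L^2(\mu)}\le C\|G\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
\emph{One dimension.} Let $\gamma(y)\propto y^{a-1}\exp(-y)$ be a Gamma density with $a>0$. For $H\in L^2(\gamma)$ with mean zero, set
\[
TH(y)=-\frac1{\gamma(y)}\int_0^yH\gamma=\frac1{\gamma(y)}\int_y^\infty H\gamma .
\]
We use the Hardy inequalities
\[
\int_0^1y^{-a-1}\Big(\int_0^y|h|\Big)^2dy\le\frac4{a^2}\int_0^1y^{1-a}h^2\,dy,\qquad
\int_1^\infty\frac1{\gamma(y)}\Big(\int_y^\infty|h|\Big)^2dy\le C\int_1^\infty\frac{h^2}\gamma .
\]
The second holds by the criterion of \citet{Muck}, since $\sup_{r>1}\int_1^r\gamma^{-1}\int_r^\infty\gamma<\infty$. Apply them to $h=H\gamma$ and use $(TH)'=-H-\{(a-1)/y-1\}TH$. This gives, in $L^2(\gamma)$,
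\begin{equation}\label{eq:hardy}
\|TH\|+\|TH/y\|+\|(TH)'\|\le C\|H\|.
\end{equation}

Let $H^1(\gamma)$ consist of the locally absolutely continuous $h$ with $h,h'\in L^2(\gamma)$. Fubini's theorem on $(0,1)$ and on $(1,\infty)$ gives $\int Hh\gamma=\int(TH)h'\gamma$ for $h\in H^1(\gamma)$. Let $L$ be the nonnegative self-adjoint operator of the form $\int(h')^2\gamma$ on $H^1(\gamma)$. Taking $H=h-\int h\gamma$ shows that $L$ has a spectral gap. Testing against functions with compactly supported derivative shows that $h'=T(Lh)$ for $h$ in the domain of $L$.

\emph{Products.} Let $y_k\sim\mathrm{Gamma}(\alpha_k,1)$ be independent. Then $R=\sum_ky_k$ and $w=y/R\sim\mu$ are independent. The operators $L_k$ acting on the separate coordinates commute, and their sum has a spectral gap. Put $U=(\sum_kL_k)^{-1}[G(y/R)]$ and $B_k=\partial U/\partial y_k$. The joint spectral theorem gives
\[
\|L_kU\|\le\|G\|,\qquad \|\partial B_k/\partial y_j\|=\|L_j^{1/2}L_k^{1/2}U\|\le\|G\|\quad(j\ne k).
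\]
Applying \eqref{eq:hardy} in the variable $y_k$ also bounds $B_k/y_k$ and $\partial B_k/\partial y_k$ by $C\|G\|$ in $L^2$.

\emph{Projection to the simplex.} Define
\[
b_k(w)=\E\Big[R^{-1}\Big(B_k(Rw)-w_k\sum_jB_j(Rw)\Big)\Big],
\]
where the expectation is over $R$. Clearly $\sum_kb_k=0$. For a polynomial $h$, the function $h(y/R)$ lies in $H^1$ as a function of each $y_k$, with derivative $R^{-1}(\partial_kh-\sum_jw_j\partial_jh)$. Hence
\[
\int Gh\,d\mu=\sum_k\E[(L_kU)\,h(y/R)]=\sum_k\E\Big[B_k\frac{\partial}{\partial y_k}h(y/R)\Big]=\int\sum_kb_k\,\partial_kh\,d\mu .
\]
The derivative of $R^{-1}B(Rw)$ in $w$ is $(DB)(Rw)$. Also $Rw_k=y_k$ and $R\ge y_j$ for all $j$. Therefore $\Gamma\le C\,\E[\,|DB|+\sum_j|B_j|/y_j\mid w]$, and Jensen's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
By \eqref{eq:main}, the upper bound follows from
\begin{equation}\label{eq:poinc}
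\Var_\pi(f)\le Cn\{\cE(f)+\cG(f)\}\qquad\text{for all }f.
\end{equation}
Let $\hat f(w)=\E[f\mid w]$, which is a polynomial. By Lemma \ref{lem:ES}, $\Var_\pi(f)\le Cn\cE(f)+\Var_\mu(\hat f)$. It remains to bound the last term.

\emph{Step 1: the test family.} Apply Lemma \ref{lem:div} to $G=\hat f-\mu(\hat f)$. For $e=(k,l)$ set
\[
\zeta_e=\frac{w_kb_l-w_lb_k}{w_k+w_l},\qquad z_e(c)=\E[\zeta_e\mid c],\qquad\phi_e=(K-1)\,n\,z_e .
\]
Then $|\zeta_e|\le\min\{w_k,w_l\}\Gamma$ and $|D\zeta_e|\le C\Gamma$. Moreover $\sum_kb_k\partial_k=\sum_e(w_k+w_l)\zeta_e\partial_e$.

Given $c_{-i}$, we have $w\sim\Dir(a)$ with $a=\alpha+m$ and $|a|=N:=|\alpha|+n-1$. Since $\partial_e\hat f=\sum_i\E[f(c_{-i},l)-f(c_{-i},k)\mid w]$, we obtain
\begin{equation}\label{eq:ident}
\begin{aligned}
\Var_\mu(\hat f)&=\sum_e\sum_{E_e}\pi(c_{-i})\,\E[(w_k+w_l)\zeta_e\mid c_{-i}]\,\nabla f\\
&=\sum_e\sum_{E_e}\pi(c_{-i})\,\frac{a_kz_e(c)+a_lz_e(c')}N\,\nabla f .
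\end{aligned}
\end{equation}

\emph{Step 2: bounds on $z_e$.} Write $\E_a$ for expectation under $\Dir(a)$, and define a function of $c_{-i}$ by
\[
\tilde\Gamma^2=\sum_j\E_{a+\one_j}[\Gamma^2]+\sum_{j\ne j'}\E_{a+\one_j+\one_{j'}}[\Gamma^2].
\]
Relative to $\Dir(a)$, the laws in this formula have densities $Nw_j/a_j$ and $N(N+1)w_jw_{j'}/(a_ja_{j'})$. Given $w$, the vector $m$ is multinomial with $n-1$ trials, so
\[
\E\Big[\frac1{m_j+1}\Bigm| w\Big]\le\frac1{nw_j},\qquad\E\Big[\frac1{(m_j+1)(m_{j'}+1)}\Bigm| w\Big]\le\frac1{n(n+1)w_jw_{j'}} .
\]
As $a_j\ge(m_j+1)/C$, it follows that $\E[\tilde\Gamma^2]\le C\|\Gamma\|^2$. By \eqref{eq:J} and \eqref{eq:prior}, $J\le C\pi(c_{-i})/n$. Summing over all edges gives
\begin{equation}\label{eq:sumGamma}
\sum_e\sum_{E_e}J\,\tilde\Gamma^2\le C\|\Gamma\|^2 .
\end{equation}

Integration by parts gives, for $j\ne j'$,
\[
\E_{a+\one_{j'}}[\zeta_e]-\E_{a+\one_j}[\zeta_e]=\frac1{N+1}\,\E_{a+\one_j+\one_{j'}}[(\partial_{j'}-\partial_j)\zeta_e].
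\]
There is no boundary term. Indeed, consider the product of $\zeta_e$ and the last Dirichlet density along almost any segment parallel to $\one_{j'}-\one_j$. It has an integrable derivative and stays integrable after division by $w_jw_{j'}$, so it vanishes at both ends. Consequently
\begin{equation}\label{eq:gradz}
|\nabla z_e|\le C\tilde\Gamma/n\qquad\text{on every edge, of any pair.}
\end{equation}
Cauchy--Schwarz and the second moments of the Dirichlet law also give
\begin{equation}\label{eq:sizez}
z_e(c)^2\le Cn^{-2}\big(1+\min\{n_k(c),n_l(c)\}\big)^2\,\E[\Gamma^2\mid c].
\end{equation}

\emph{Step 3: comparison with $\cD(f,\phi)$.} On an edge of $E_e$ let $m^*=m_k+m_l+1$ and $m_*=1+\min\{m_k,m_l\}$. Then
\[
J=\frac{\pi(c_{-i})\,m^*}{(K-1)nN}\min\Big\{\frac{a_k}{m_k+1},\frac{a_l}{m_l+1}\Big\}.
\]
So $J$ is comparable to $\pi(c_{-i})m^*/n^2$, and $(K-1)nJ=\pi(c_{-i})N^{-1}\{a_k+a_l+O(m^*/m_*)\}$. By \eqref{eq:sizez}, $|\bar z_e|\le Cm_*\tilde\Gamma/n$. Together with \eqref{eq:gradz} this yields
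\[
\Big|\pi(c_{-i})\frac{a_kz_e(c)+a_lz_e(c')}N-J\bar\phi_e\Big|\le C\pi(c_{-i})\frac{m^*}n\Big(|\nabla z_e|+\frac{|\bar z_e|}{m_*}\Big)\le CJ\tilde\Gamma .
\]
From \eqref{eq:ident} and \eqref{eq:sumGamma} we conclude that
\begin{equation}\label{eq:step3}
\Var_\mu(\hat f)\le\cD(f,\phi)+C\|\Gamma\|\,\cE(f)^{1/2}.
\end{equation}

\emph{Step 4: the cost of $\phi$.} By \eqref{eq:gradz} and \eqref{eq:sumGamma}, $\cE(\phi_e)\le C\|\Gamma\|^2$. By \eqref{eq:r} and \eqref{eq:prior},
\[
\rho_e(c)\le\frac{C}{1+\min\{n_k(c),n_l(c)\}},
\]
which also holds trivially when one of the two clusters is empty. Since $\varrho$ is comparable to $1/n$, \eqref{eq:sizez} gives $\E[(2\rho_e+\varrho)\phi_e^2]\le Cn\|\Gamma\|^2$. Hence $\cN(\phi)\le Cn\|\Gamma\|^2$.

Inserting this in \eqref{eq:step3} gives $\Var_\mu(\hat f)\le C\|\Gamma\|\{n\cG(f)+\cE(f)\}^{1/2}$. Since $\|\Gamma\|^2\le C\Var_\mu(\hat f)$, inequality \eqref{eq:poinc} follows.

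\emph{Lower bounds.} Let $g=G(x(c))$ with $G$ Lipschitz and non-constant. Then $\Var_\pi(g)\to\Var_\mu(G)>0$, while $\cE(g)$ and $\cE_{\rm MG}(g)$ are $O(n^{-2})$. Testing the variational formula with multiples of $g$ shows that $V(g,\PR)$ and $V(g,\PMG)$ have order at least $n^2$. By Theorem \ref{thm:main}(b), $V(g,\PNR)$ has order at least $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:overfit}}

\textbf{Conventions.} From now on $C$ and $O(\cdot)$ denote bounds that may depend on the data but are $O_P(1)$, and $o(1)$ tends to zero in probability. These bounds are uniform in $c$, $i$, the test functions and the points of any fixed compact set. Statements are meant with probability tending to one, and $\E$ denotes posterior expectation. Put $\delta_n=n^{-1/4}\log n$.

Let $Z_i=Y_i-\bar Y$. We use the standard facts
\begin{gather*}
\bar Y-\theta^*=O(n^{-1/2}),\qquad\max_i|Z_i|\le\log n,\qquad\sum_i|Z_i|^5=O(n),\\
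\sum_iZ_iZ_i^\top=nI_d+O(\sqrt n),\qquad\sum_iZ_i^{\otimes3}=O(\sqrt n).
\end{gather*}
Also, for fixed $\eta>0$, every slab of width $\eta$ contains at most $\eta n/2$ of the $Z_i$. This follows from the uniform law of large numbers over half-spaces, because such a slab has Gaussian mass at most $\eta/\sqrt{2\pi}$.

Let $y_k$ be the mean of the $Z_i$ in cluster $k$, with $y_k=0$ if the cluster is empty. Let $\vartheta_k=\theta_k-\bar Y$. Define
\[
\hat s_k=n^{1/4}(y_k-y_K),\qquad s_k=n^{1/4}(\theta_k-\theta_K),\qquad\omega_k=\frac{w_k\exp(-|\vartheta_k|^2/2)}{\sum_jw_j\exp(-|\vartheta_j|^2/2)} .
\]
As $s_K=\hat s_K=0$, we regard $s$ and $\hat s$ as points of $\R^{d(K-1)}$. Given $(\omega,s)$, the labels are independent with probabilities
\begin{equation}\label{eq:pik}
p_i(k)=\frac{\omega_k\exp(n^{-1/4}s_k\cdot Z_i)}{\sum_j\omega_j\exp(n^{-1/4}s_j\cdot Z_i)} .
\end{equation}
Compact sets are always deterministic subsets of $\operatorname{int}\Delta_{K-1}\times\R^{d(K-1)}$. Let $A_\eta=\{c:\min_kx_k\ge\eta\}$. On $A_\eta$ we have $|y_k|\le C$. Since $\sum_kx_ky_k=0$, we also have $|y_k|\le Cn^{-1/4}|\hat s|$ there.

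\begin{lemma}\label{lem:post}
The posterior has the following properties.
\begin{itemize}
\item[(i)] On compact sets, the density of $(\omega,s)$ is $q\,(1+O(\delta_n))$, for a positive data-dependent function $q$ with $|\log q|+|D\log q|\le C$.
\item[(ii)] For each $\eta>0$ there is a constant $\kappa>0$ such that, for every deterministic sequence of functions $h_n\ge0$,
\[
\E[\one_{A_\eta}h_n(\hat s)]\le C\int h_n(s)\exp(-\kappa|s|^2)\,ds .
\]
\item[(iii)] Let $\cC$ be compact. The posterior probability that one of $(\omega,s)$ and $(x,\hat s)$ lies in $\cC$, and that their distance exceeds $\delta_n\log n$, is at most $\exp(-(\log n)^2/C)$.
\item[(iv)] For each $\epsilon>0$ there is a compact set with the following property for all large $n$. With probability at least $1-\epsilon$ over the data, it contains both $(\omega,s)$ and $(x,\hat s)$ with posterior probability at least $1-\epsilon$.
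\end{itemize}
\end{lemma}

\begin{proof}
Let $\cZ$ be the marginal density of the data under the model, divided by their true density. Let $z_n=n^{-d/2-(K-1)d/4}$.

\emph{Local expansion.} Set $a=\sum_k\omega_k\vartheta_k$ and $\beta_k=\vartheta_k-a=n^{-1/4}(s_k-\sum_j\omega_js_j)$. Put $M=\sum_k\omega_k\exp(|a+\beta_k|^2/2)$. For fixed $\theta$, the map $\omega\mapsto w$ has Jacobian $\prod_kw_k/\omega_k$. For fixed $\omega$, we have $d\theta=n^{-(K-1)d/4}\,da\,ds$. Since $\sum_iZ_i=0$, the posterior density of $(\omega,s,a)$ multiplied by $\cZ$ equals a fixed constant times
\begin{equation}\label{eq:joint}
\frac{\exp(n|\bar Y-\theta^*|^2/2)}{n^{(K-1)d/4}}\;\prod_k\frac{w_k^{\alpha_k}p_0(\theta_k)}{\omega_k}\;M^{-n}\;\prod_i\sum_k\omega_k\exp(\beta_k\cdot Z_i).
\end{equation}

Restrict $(\omega,s)$ to a compact set and let $\nu=\sum_k\omega_k|\beta_k|^2$. Suppose first that $|a|\le n^{-1/2}\log n$. Then the product over $k$ equals $p_0(\theta^*)^K\prod_k\omega_k^{\alpha_k-1}(1+O(\delta_n))$. Expanding $\log\sum_k\omega_k\exp(a\cdot\beta_k+|\beta_k|^2/2)$ to second order gives
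\[
n\log M=\frac n2|a|^2+\frac n2\nu+\frac n8\Big(\sum_k\omega_k|\beta_k|^4-\nu^2\Big)+O(\delta_n).
\]
For every $a$, the product over $k$ is bounded, and $\log M\ge(|a|^2+\nu)/2$ by Jensen's inequality. So larger values of $|a|$ contribute a relative error smaller than any power of $n$ to the integral over $a$.

The last product in \eqref{eq:joint} does not involve $a$. Expand the logarithm of its $i$-th factor in the cumulants of $\beta_k\cdot Z_i$ under $k\sim\omega$, up to order four. The remainders sum to $O(n^{-5/4}\sum_i|Z_i|^5)=O(n^{-1/4})$. The first cumulant vanishes. By the moment bounds on the $Z_i$, the second-order terms sum to $n\nu/2$ plus a polynomial in $(\omega,s)$ with coefficients $O(1)$. The terms of orders three and four also sum to such polynomials.

The two terms $n\nu/2$ cancel. Integrating over $a$, we find that $\cZ$ times the density of $(\omega,s)$ equals
\begin{equation}\label{eq:local}
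z_n\prod_k\omega_k^{\alpha_k-1}\exp\{Q(\omega,s)\}\,(1+O(\delta_n)),
\end{equation}
where $Q$ is a polynomial of bounded degree with coefficients $O(1)$. In particular $\cZ\ge z_n/C$.

\emph{Global bounds.} For fixed $L$, consider the event
\[
\mathcal H=\Big\{|\bar Y-\theta^*|\le Ln^{-1/2},\ \sum_i|Z_i|^2\le dn+L\sqrt n\Big\}.
\]
Its true probability is arbitrarily close to one for large $L$. For any $h(c,Y)\ge0$, the true expectation of $\one_{\mathcal H}\,\cZ\,\E[h]$ equals $\E_{\rm mod}[\one_{\mathcal H}h]$. Here $\E_{\rm mod}$ refers to the joint law of $(c,Y)$ in \eqref{eq:model}. Below, $C_L$ is deterministic.

Under that law, fix $c$ with $K'$ non-empty clusters. The cluster averages of $Y$ are independent and have densities bounded by $(2\pi\sigma_0^2)^{-d/2}$. They are independent of
\[
X=\sum_i|Z_i|^2-n\sum_kx_k|y_k|^2\sim\chi^2_{d(n-K')} .
\]
Apply Markov's inequality to $\exp(-X/\sqrt n)$, whose mean is $(1+2/\sqrt n)^{-d(n-K')/2}$. Given the cluster averages, the second condition in $\mathcal H$ then has probability at most
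\begin{equation}\label{eq:chi}
C_L\exp\Big(-\sqrt n\sum_kx_k|y_k|^2\Big).
\end{equation}

Integrate \eqref{eq:chi} using as coordinates $\bar Y$ and the $y_k$ of the non-empty clusters other than a largest one. The Jacobian is at most $K^d$. The variable $\bar Y$ contributes $C_Ln^{-d/2}$, and each $y_k$ contributes a constant times $n^{-d/4}x_k^{-d/2}$. Hence
\[
\E_{\rm mod}[\one_{\mathcal H}\mid c]\le C_L\,z_n\prod_k\Big(\frac{n_k+1}n\Big)^{-d/2}.
\]
This also covers empty clusters, for which $n^{-d/4}\{(n_k+1)/n\}^{-d/2}\ge1$. The prior probability of the counts $(n_1,\dots,n_K)$ is at most a constant times $n^{1-K}\prod_k\{(n_k+1)/n\}^{\alpha_k-1}$. Summing over the counts and using $\alpha_k>d/2$ gives
\begin{equation}\label{eq:ann1}
\E_{\rm mod}[\one_{\mathcal H}]\le C_Lz_n,\qquad\E_{\rm mod}[\one_{\mathcal H}\one_{A_\eta^c}]\le C_Lz_n(\eta+1/n)^{\min_k\alpha_k-d/2}.
\end{equation}
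For $c\in A_\eta$, the exponent in \eqref{eq:chi} is at most $-\kappa|\hat s|^2$ for some $\kappa=\kappa(\eta)>0$. Using $(\bar Y,\hat s)$ as coordinates gives
\begin{equation}\label{eq:ann2}
\E_{\rm mod}[\one_{\mathcal H}\one_{A_\eta}h_n(\hat s)]\le C_Lz_n\int h_n(s)\exp(-\kappa|s|^2)\,ds .
\end{equation}

By Markov's inequality, the first bound in \eqref{eq:ann1} gives $\cZ\le Cz_n$. With \eqref{eq:local}, this proves (i). Similarly, \eqref{eq:ann2} and $\cZ\ge z_n/C$ prove (ii). The second bound in \eqref{eq:ann1}, and \eqref{eq:ann2} applied to the indicator of the complement of a large ball, prove (iv) for $(x,\hat s)$. The statement for $(\omega,s)$ then follows from (iii).

\emph{Proof of (iii).} Condition first on $(\omega,s)\in\cC$. By \eqref{eq:pik},
\[
p_i(k)=\omega_k(1+\beta_k\cdot Z_i)+O\big(n^{-1/2}(1+|Z_i|^2)\big).
\]
Thus $x_k$ and $x_ky_k$ have conditional means $\omega_k+O(n^{-1/2})$ and $\omega_k\beta_k+O(n^{-1/2})$. By Hoeffding's inequality they are within $n^{-1/2}\log n$ of their means, except with probability $\exp(-(\log n)^2/C)$. In that case $(x,\hat s)=(\omega,s)+O(\delta_n)$.

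Next condition on a $c$ with $(x,\hat s)\in\cC$. Then $w\sim\Dir(\alpha+nx)$, and $\vartheta_k$ is Gaussian with mean $y_k+O(1/n)$ and variance $O(1/n)$. Up to an event of the same small probability, $w=x+O(n^{-1/2}\log n)$ and $\vartheta_k=y_k+O(n^{-1/2}\log n)$. Since $y_k=O(n^{-1/4})$, we also get $\omega=w+O(n^{-1/2})$. The same conclusion follows.
\end{proof}

\begin{lemma}\label{lem:rej}
Fix $\eta>0$. For $c\in A_\eta$ and $e=(k,l)$,
\begin{equation}\label{eq:rej}
\frac1C\Big(\frac{|\hat s_k-\hat s_l|}{n^{1/4}}+\frac1n\Big)\le\rho_e(c)+\frac1n\le C\Big(\frac{|\hat s_k-\hat s_l|}{n^{1/4}}+\frac1n\Big).
\end{equation}
If $(x,\hat s)$ lies in a compact set, then $\pi(c_i=j\mid c_{-i})=x_j(1+O(\delta_n))$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
On $A_\eta$, the predictive law of $Z_i$ in cluster $j$ is Gaussian with mean $y_j+O((1+|Z_i|)/n)$ and covariance $(1+O(1/n))I_d$. Up to a term that does not depend on $j$,
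\[
\log\pi(c_i=j\mid c_{-i})=\log x_j-\tfrac12|Z_i-y_j|^2+O\big((1+|Z_i|^2)/n\big).
\]
This proves the last claim, since there $y_j=O(n^{-1/4})$.

Let $\Delta=y_l-y_k$, so that $|\Delta|=n^{-1/4}|\hat s_k-\hat s_l|\le C$. For a move from $k$ to $l$,
\[
\log r=\Delta\cdot(Z_i-y_k)-\tfrac12|\Delta|^2+O\big((1+|Z_i|^2)/n\big).
\]
The map $u\mapsto(1-\exp u)_+$ is non-increasing and $1$-Lipschitz. Write $\mathrm{av}$ for the average over cluster $k$. The rejection probability is therefore at most $C(|\Delta|+1/n)$, and at least
\[
\tfrac12\,\mathrm{av}\min\{|\Delta|X_i^-,1\}-C/n,\qquad X_i=\Delta\cdot(Z_i-y_k)/|\Delta| .
\]
Here $X_i^-$ is the negative part of $X_i$, and the case $\Delta=0$ is trivial.

We have $\mathrm{av}\,X_i=0$ and $\mathrm{av}\,X_i^2\le C$. By the slab property, at least half of the cluster has $|X_i|\ge\eta/2$. Thus $\mathrm{av}\,X_i^-\ge\eta/8$, and $\mathrm{av}\min\{X_i^-,M_0\}\ge\eta/16$ for some $M_0=O(1)$. Since
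\[
\min\{|\Delta|X_i^-,1\}\ge\min\{|\Delta|,1/M_0\}\,\min\{X_i^-,M_0\},
\]
the rejection probability is at least $|\Delta|/C-C/n$. The same bounds hold for moves from $l$ to $k$, and $p_c(e)$ is bounded below on $A_\eta$. This proves \eqref{eq:rej}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overfit}(a)]
Let $P=\PNR$, $T=T_n$ and $\lambda=1/T$. Then $\varrho_\lambda$ is comparable to $1/n$, and $\lambda\tau_n\to0$.

\emph{Step 1: reduction to the resolvent.} Let $|g|\le1$ and $u=(\lambda+I-P)^{-1}g_0$. Write $X_t=(c^{(t)},v^{(t)})$. Then
\[
\sum_{t=1}^Tg_0(c^{(t)})=\lambda\sum_{t=1}^Tu(X_t)+u(X_1)-u(X_{T+1})+\sum_{t=1}^T\{u(X_{t+1})-Pu(X_t)\}.
\]
The last sum is a martingale whose increments have variance $\|u\|^2-\|Pu\|^2\le2\langle u,(I-P)u\rangle$. So the left side has $L^2$ norm at most $3\|u\|+\{2T\langle u,(I-P)u\rangle\}^{1/2}$. As $\langle g_0,u\rangle=\lambda\|u\|^2+\langle u,(I-P)u\rangle$, this gives $\MSE_T(g,P)\le11\lambda\langle g_0,u\rangle$.

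Let $f$ be the average of $\lambda u$ over $v$. Since $\lambda(\lambda+I-P)^{-1}$ is a Markov kernel with the same invariant law, $|f|\le2$ and $\|f\|\le1$. By \eqref{eq:res1},
\begin{equation}\label{eq:fbound}
\cE(f)+\cG_\lambda(f)\le\lambda,\qquad\MSE_T(g,P)\le11\,\Var_\pi(f)^{1/2}.
\end{equation}
It suffices to show that $\Var_\pi(f)\to0$ uniformly in $g$.

\emph{Step 2: the fast variables.} Fix $\epsilon>0$. By Lemma \ref{lem:post}(iv), choose $\Omega=\{\omega:\min_k\omega_k>\eta\}$ and a ball $B$ centred at $0$ such that $\Omega\times B$ has posterior mass at least $1-\epsilon$. We work on the event, of probability at least $1-\epsilon$, where this holds. Integrals below are with respect to Lebesgue measure. On $\Omega\times B$ this is comparable to the posterior, by Lemma \ref{lem:post}(i).

Let $\hat f(\omega,s)=\E[f\mid\omega,s]$. Lemma \ref{lem:ES} gives $\E[\Var(f\mid\omega,s)]\le Cn\lambda$. By \eqref{eq:pik}, the gradient of $\hat f$ in $s_k$ is the conditional covariance of $f$ and $n^{-1/4}\sum_iZ_i\one(c_i=k)$. Its squared norm is therefore at most $Cn^{1/2}\Var(f\mid\omega,s)$. Let $f_0(\omega)$ be the average of $\hat f(\omega,\cdot)$ over $B$. The Poincar\'e inequality on $B$ gives
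\begin{equation}\label{eq:fast}
\int_{\Omega\times B}(\hat f-f_0)^2\le Cn^{3/2}\lambda .
\end{equation}
Let $G$ be $f_0$ minus its average over $\Omega$. Then
\begin{equation}\label{eq:reduce}
\Var_\pi(f)\le16\epsilon+Cn^{3/2}\lambda+C\int_\Omega G^2 .
\end{equation}

\emph{Step 3: a divergence equation.} We use the theorem of \citet{Bog}; see \citet[Section III.3]{Galdi}. On a bounded Lipschitz domain and for $1<p<\infty$, every $G\in L^p$ with mean zero is the divergence of a field $b\in W^{1,p}_0$ with $\|b\|_{W^{1,p}}\le C_p\|G\|_{L^p}$. In dimension one, $b$ is simply a primitive of $G$.

Apply this on $\Omega$, in the affine hull of the simplex, with $p=20K$. Put $\psi_e=(b_l-b_k)/K$, so that $G=\sum_e\partial_e\psi_e$. Since $|G|\le4$, the $\psi_e$ are bounded in $W_0^{1,p}$. By Morrey's inequality, their extensions by zero are bounded in the H\"older space of exponent $19/20$.

Fix a smooth function $\chi\ge0$ with compact support in $B$ and $\chi(0)>0$. Define the probability densities
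\[
\chi_e(s)=\frac{\chi(s)}{L_e\,(|s_k-s_l|+n^{-1/100})} .
\]
The normalizing constant $L_e$ is comparable to $\ell_n$. Hence $\chi_e\le Cn^{1/100}$, its Lipschitz constant is at most $Cn^{1/50}$, and
\begin{equation}\label{eq:logsave}
\int|s_k-s_l|\,\chi_e(s)^2\,ds\le C/\ell_n .
\end{equation}
We now replace $f_0$ by $\hat f$ using \eqref{eq:fast}, and integrate by parts in $\omega$:
\begin{equation}\label{eq:parts}
\int_\Omega G^2=\sum_e\int_{\Omega\times B}f_0\,\chi_e\,\partial_e\psi_e=-\sum_e\int_{\Omega\times B}\chi_e\psi_e\,\partial_e\hat f+O(n^{4/5}\sqrt\lambda).
\end{equation}

\emph{Step 4: return to the allocations.} Let $\Psi_e=\chi_e\psi_e/q$, extended by zero. Then $|\Psi_e|\le Cn^{1/100}$, and its H\"older constant of exponent $19/20$ is at most $Cn^{1/50}$. In particular, $\Psi_e$ changes by $O(n^{-1/5})$ over a distance $\delta_n\log n$. Define
\[
\phi_e(c)=\frac{(K-1)\,n\,\Psi_e(x,\hat s)}{x_k+x_l},
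\]
with $\phi_e=0$ where $\Psi_e=0$. Let $\cC$ be a compact neighbourhood of the closure of $\Omega\times B$. Within $\cC$, changing one label moves $(x,\hat s)$ by $O(n^{-3/4}\log n)$.

Let $o_i=\max_jf(c_{-i},j)-\min_jf(c_{-i},j)$. If $(x,\hat s)\in\cC$, all the conditional probabilities of $c_i$ are bounded below, by Lemma \ref{lem:rej}. There $o_i^2\le C\Var(f\mid c_{-i})$. Lemma \ref{lem:ES} and Cauchy--Schwarz give
\begin{equation}\label{eq:osc}
\sum_i\E\big[o_i\,\one\{(x,\hat s)\in\cC\}\big]\le Cn\sqrt\lambda .
\end{equation}

On $\Omega\times B$, formula \eqref{eq:pik} gives $\partial p_i(j)/\partial\omega_l=\{\one(j=l)-p_i(j)\}\,p_i(l)/\omega_l$, with $p_i(l)/\omega_l=1+O(\delta_n)$. Hence $\partial_ep_i(j)=\one(j=l)-\one(j=k)+O(\delta_n)$, and these derivatives sum to zero over $j$. It follows that
\[
\partial_e\hat f=\sum_i\E\big[f(c_{-i},l)-f(c_{-i},k)+O(\delta_n)\,o_i\bigm|\omega,s\big].
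\]
By Lemma \ref{lem:post}(i), the $e$-th integral on the right of \eqref{eq:parts} equals $\E[\Psi_e(\omega,s)(1+O(\delta_n))\,\partial_e\hat f]$. Use Lemma \ref{lem:post}(iii) to replace $\Psi_e(\omega,s)$ by $\Psi_e(x,\hat s)$. The exceptional event contributes $o(1)$, because the integrands are polynomially bounded. All other errors are at most $Cn^{-1/5}$ times the left side of \eqref{eq:osc}. Thus
\begin{equation}\label{eq:back}
\int_{\Omega\times B}\chi_e\psi_e\,\partial_e\hat f=\sum_{E_e}\pi(c_{-i})\,\E[\Psi_e(x,\hat s)\mid c_{-i}]\,\nabla f+O(n^{4/5}\sqrt\lambda)+o(1).
\end{equation}

Consider an edge of $E_e$. If $\Psi_e$ vanishes at all the completions $(c_{-i},j)$, the edge contributes neither to \eqref{eq:back} nor to $\cD_e(f,\phi_e)$. Otherwise all completions have $(x,\hat s)\in\cC$. In that case \eqref{eq:J} and Lemma \ref{lem:rej} give
\[
J=\pi(c_{-i})\frac{x_k+x_l}{(K-1)n}(1+O(\delta_n)),
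\]
and so $J\bar\phi_e=\pi(c_{-i})\{\E[\Psi_e(x,\hat s)\mid c_{-i}]+O(n^{-1/5})\}$. Using \eqref{eq:osc} once more, we get from \eqref{eq:parts} and \eqref{eq:back} that
\begin{equation}\label{eq:GD}
\int_\Omega G^2=-\cD(f,\phi)+O(n^{4/5}\sqrt\lambda)+o(1).
\end{equation}

\emph{Step 5: the cost of $\phi$.} On every edge,
\[
|\nabla\phi_e|\le Cn^{1+1/50}(n^{-3/4}\log n)^{19/20}\le Cn^{1/3}.
\]
Hence $(1+2/\varrho_\lambda)\cE(\phi_e)\le Cn^{5/3}$. Moreover $|\phi_e|\le Cn\chi_e(\hat s)\one_{A_\eta}$. By \eqref{eq:rej}, Lemma \ref{lem:post}(ii) and \eqref{eq:logsave},
\[
\E[(2\rho_e+\varrho_\lambda)\phi_e^2]\le Cn^2\int\Big(\frac{|s_k-s_l|}{n^{1/4}}+\frac1n\Big)\chi_e(s)^2\,ds\le C\tau_n .
\]
So $\cN_\lambda(\phi)\le C\tau_n$, and \eqref{eq:fbound} gives $|\cD(f,\phi)|\le C\sqrt{\lambda\tau_n}$.

Since $n^{8/5}=o(\tau_n)$ and $\lambda\tau_n\to0$, \eqref{eq:GD} shows that $\int_\Omega G^2=o(1)$. By \eqref{eq:reduce}, $\Var_\pi(f)\le16\epsilon+o(1)$ uniformly in $g$. As $\epsilon$ is arbitrary, (a) follows.
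\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overfit}(b) and (c)]
By Lemma \ref{lem:post}(i), the density of $(\omega,s)$ is bounded below on a compact set with non-empty interior. With Lemma \ref{lem:post}(iii), this gives $\Var_\pi(x_1)\ge1/C$.

Fix $\epsilon>0$ and choose $\eta$ such that $\pi(A_{3\eta})\ge1-\epsilon$ with probability at least $1-\epsilon$. Let $h$ be a fixed Lipschitz function of $x$ with values in $[0,1]$, equal to $x_1$ on $A_{3\eta}$ and to zero outside $A_{2\eta}$. On the above event, $\|x_1-h\|\le\sqrt\epsilon$.

We have $|\nabla h|\le C/n$, and $\nabla h\ne0$ only on edges with both ends in $A_\eta$. So $\cE(h)\le Cn^{-2}$ and $|\cD_e(h,\phi_e)|\le Cn^{-1}\E[\one_{A_\eta}|\phi_e|]$. Cauchy--Schwarz, \eqref{eq:rej} and Lemma \ref{lem:post}(ii) give, for all $\lambda\ge0$,
\[
\oG_\lambda(h)\le\frac C{n^2}\sum_e\E\Big[\frac{\one_{A_\eta}}{\rho_e+1/n}\Big]\le\frac C{n^2}\sum_e\int\frac{\exp(-\kappa|s|^2)\,ds}{n^{-1/4}|s_k-s_l|+1/n}\le\frac C{\tau_n}.
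\]
Taking $\lambda=0$ in \eqref{eq:res2} yields $V(x_1,\PNR)\ge\Cov_\pi(x_1,h)^2\,\tau_n/C$. Since $\Cov_\pi(x_1,h)\ge\Var_\pi(x_1)-\sqrt\epsilon$ and $\epsilon$ is arbitrary, $\tau_n/V(x_1,\PNR)=O_P(1)$.

Now let $P=\PNR$, $\lambda=1/T_n$, $\mathcal R=\lambda(\lambda+I-P)^{-1}$ and $h_0=h-\pi(h)$. Applying \eqref{eq:res2} with both functions equal to $h_0$ gives
\[
\langle h_0,\mathcal Rh_0\rangle\ge\|h_0\|^2-CT_n/\tau_n .
\]
As $\mathcal R$ is a contraction, $\|h_0-\mathcal Rh_0\|^2\le CT_n/\tau_n=o(1)$. Since $(I-P)\mathcal R=\lambda(I-\mathcal R)$, for $t\le T_n$ we have
\[
\|(I-P^t)h_0\|\le(2+t\lambda)\|h_0-\mathcal Rh_0\|=o(1).
\]
Hence $\max_{t\le T_n}\|(I-P^t)x_1\|\le2\sqrt\epsilon+o(1)$. As $\epsilon$ is arbitrary, the autocovariances of $x_1$ up to lag $T_n$ equal $\Var_\pi(x_1)+o(1)$, uniformly in the lag. This proves (b).

For $\PMG$, the spectrum lies in $[0,1]$, so
\[
0\le\langle x_1,(I-\PMG^t)x_1\rangle\le t\,\cE_{\rm MG}(x_1)\le t/n^2 .
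\]
The same conclusion about autocovariances therefore holds when $T_n=o(n^2)$, which proves (c).
\end{proof}

\end{document}
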